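# Not-So-Simultaneous Messages: An Exponential Separation for XOR Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanaro and Osborne conjectured that, for XOR functions, simultaneous messages with public coins are as efficient as randomized one-way communication. We disprove this conjecture. For every $m$, we give an explicit total XOR function with one-way cost at most $2\log m+O(1)$ and simultaneous cost $\Omega(m)$, even when the simultaneous messages are quantum. An exponential gap is the largest possible. A variant refutes the conjecture when the one-way protocol has only private coins. Our protocol fits a translation-invariant kernel to the function, and a min-max game over such kernels characterizes one-way complexity.

## 1 Introduction

How much does a receiver gain from holding part of the input? Suppose that Alice has $x\in\mathbb F_2^n$, Bob has $y\in\mathbb F_2^n$, and they want the value of an *XOR function* $f(x+y)$. In a *one-way* protocol, Alice sends a message to Bob. In a *simultaneous* protocol, both send messages to a referee who sees neither input.

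Since $y$ on its own is only a mask, it is hard to see what Bob could do that the referee could not. Montanaro and Osborne (2009) conjectured that he has essentially no advantage: the simultaneous complexity of an XOR function, with public coins, is at most a constant times its randomized one-way complexity.

We show that his advantage can be exponential. The function is simple: fix a graph of small degree, and ask whether $x$ and $y$ differ in exactly two non-adjacent vertices.

Our approach has a parallel in kernel learning. Bullins, Zhang and Zhang (2018) choose a translation-invariant kernel by playing against an adversary who reweights the labeled data. An XOR function is a labeled dataset on a group, so their game applies, and the Fourier features it produces form a simultaneous protocol. For the characterization in Theorem 4.4, we keep the game and enlarge the kernel player's set of moves. The new kernels can be evaluated by a message whose length is *logarithmic* in the number of features that Fourier sampling would use.

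### 1.1 Related Work

Several results supported the conjecture. Its deterministic version holds for total functions, since both complexities are governed by the Fourier dimension (Montanaro and Osborne, 2009). For symmetric $f$, the two randomized models agree up to polylogarithmic factors (Shi and Zhang, 2008; Leung et al., 2011).

Kannan et al. (2018) conjectured that even linear sketches match one-way protocols up to polylogarithmic factors, and proved a version for uniform inputs. Hosseini et al. (2019) proved that linear sketches are optimal when there are $\Omega(n)$ players. In the other direction, Podolskii and Sluch (2024) separated deterministic one-way protocols from linear sketches for partial functions. Simultaneous protocols may be nonlinear, however, so lower bounds for linear sketches do not apply to them. To our knowledge, no unbounded gap between the two randomized models was known for any XOR function.

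For functions without translation invariance, such gaps are classical (Babai et al., 2003; Bar-Yossef et al., 2002). Our main lower bound uses the encoding argument of those works, with the quantum extension of Nayak (1999). Our second lower bound adapts the union bound over decoders of Hatami and Hatami (2022); see Harms (2020) for the link between simultaneous protocols and graph labeling. In the classical examples, both players know a table that the referee does not. The new difficulty is on the upper bound side: after a random translation, *neither* player knows the table.

Algorithm 1 samples from public randomness and then hashes, following Wyner and Ziv (1976) and Braverman and Rao (2011). The kernels it evaluates are asymmetric relatives of the random binning kernels of Rahimi and Recht (2007). Our game is a translation-invariant analogue of the one-way rectangle bounds of Jain et al. (2008). Sampling characters from a Fourier expansion goes back to Bruck and Smolensky (1992) and Grolmusz (1997).

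### 1.2 Our Contributions

For every graph of maximum degree $\Delta$, we fit a kernel that solves the non-adjacency problem above with $2\log\Delta+O(1)$ bits of one-way communication, whatever the number of vertices. For an explicit graph, simultaneous protocols need $\Omega(\Delta)$ bits or qubits.

In terms of the input length $n$, we obtain a separation of $\Theta(\log\log n)$ against $\Theta(\log n)$. If the one-way protocol must use private coins, we obtain $O(\log n)$ against $\Omega(\log^{3/2}n/\log\log n)$. The conjecture therefore fails under either convention for the coins. Our examples do not decide the weaker statement that allows extra factors of $\mathrm{polylog}(n)$.

## 2 Preliminaries

### 2.1 Protocols and Kernels

Let $f:\mathbb F_2^n\to\{0,1\}$, and write $z=x+y$. Protocols must output $f(z)$ with probability at least $2/3$ on every input. Logarithms are binary. We use four complexity measures:

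- $R^{\to}(f)$ is the one-way cost with public coins.
- $R^{\to}_{\rm priv}(f)$ is the one-way cost with private coins.
- $R^{\parallel}(f)$ is the total length of the two simultaneous messages, with coins seen by all three parties.
- $Q^{\parallel}(f)\le R^{\parallel}(f)$ is the same with quantum messages and no prior entanglement.

Bob can act as the referee. He can also send the referee his answer to every possible message from Alice. Hence
$$R^{\to}(f)\le R^{\parallel}(f)\le R^{\to}(f)+2^{R^{\to}(f)}.\tag{1}$$

A translation-invariant kernel is a function $k(x+y)$. It has an expansion $k=\sum_\omega\lambda_k(\omega)\chi_\omega$, where $\chi_\omega(z)=(-1)^{\langle\omega,z\rangle}$. By Bochner's theorem, $k$ is positive semidefinite exactly when its *dual measure* $\lambda_k$ is non-negative. We allow signed dual measures.

### 2.2 The Margin Game

Label each $z$ by $\sigma(z)=2f(z)-1$. Following Bullins et al., associate with a distribution $\alpha$ on $\mathbb F_2^n$ the *Fourier potential*
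$$v_\alpha(\omega)=\Big|\sum_z\alpha(z)\sigma(z)\chi_\omega(z)\Big|^2 .$$
The correlation of a kernel with the weighted labels is linear in $\lambda_k$, so a best response to $\alpha$ is a single peak of $v_\alpha$. By the min-max theorem, the best margin is
$$\gamma(f):=\max_{\|\lambda_k\|_1\le1}\ \min_z\ \sigma(z)k(z)=\min_\alpha\max_\omega\sqrt{v_\alpha(\omega)}.\tag{2}$$

We now enlarge the set of moves. For $A,B\subseteq\mathbb F_2^n$ with $A\neq\emptyset$, define the *overlap kernel*
$$k_{A,B}(z)=\Pr_{a\in A}[a+z\in B],$$
where $a$ is uniform. We call $|B|/|A|$ its *spread*. A single frequency is the case $A=B=\omega^\perp$, where $2k_{A,B}-1=\chi_\omega$.

In general, the dual measure of $k_{A,B}$ is $\frac{2^n}{|A|}\widehat{1_A}\widehat{1_B}$, where $\widehat g(\omega)=\mathbb E_x\,g(x)\chi_\omega(x)$. Cauchy–Schwarz and Parseval give
$$\|\lambda_{k_{A,B}}\|_1\le\sqrt{|B|/|A|}.\tag{3}$$

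Let $\theta^*(f)$ be the least $\theta\ge1$ such that
$$\min_\alpha\ \max_{|B|\le\theta|A|}\ \sum_z\alpha(z)\sigma(z)\big(2k_{A,B}(z)-1\big)\ \ge\ \frac12 .\tag{4}$$
This number exists, since there are finitely many pairs $(A,B)$ and the pair $(\{0\},f^{-1}(1))$ has $k_{A,B}=f$.

## 3 Algorithms

### 3.1 Evaluating an Overlap Kernel

By (3), Fourier sampling estimates a kernel of spread $\theta$ with $O(\theta)$ features. A one-way protocol can do much better. Alice picks a public translation that moves her input into $A$. Bob lists the translations that move his input into $B$. His list has expected length $O(\theta)$, so a short hash tells him whether her choice is on it.

> **Algorithm 1: One-way evaluation of $k_{A,B}$**
>
> 1. *Input:* $x$ for Alice and $y$ for Bob.
> 2. *Parameters:* sets $A,B$ and a number $\theta\ge\max\{1,|B|/|A|\}$.
> 3. Set $L=\lceil3\cdot2^n/|A|\rceil$. Publicly draw independent uniform $c_1,\dots,c_L\in\mathbb F_2^n$ and a uniform function $h:\{0,\dots,L\}\to\{1,\dots,\lceil80\theta\rceil\}$.
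> 4. Alice finds the least $J$ with $x+c_J\in A$, setting $J=0$ if there is none. She sends $h(J)$.
> 5. Bob forms the list $\Lambda=\{j\ge1:y+c_j\in B\}$.
> 6. **Return** 1 if $h(J)\in h(\Lambda)$, and 0 otherwise.

**Lemma 3.1.** *Algorithm 1 sends at most $\log\theta+8$ bits. Its probability of returning 1 is within $1/20$ of $k_{A,B}(x+y)$.*

### 3.2 Fitting the Kernel to a Graph

Let $G$ be a graph on $[n]$ with maximum degree at most $\Delta\ge1$. Identify vectors in $\mathbb F_2^n$ with sets of vertices, and define
$$f_G(z)=1\iff z\text{ consists of exactly two vertices, and they are not adjacent.}$$

If $A$ and $B$ are Hamming spheres, the overlap kernel sees only $|z|$. We adapt the spheres to the data by deleting every point that contains an edge. Put
$$\ell=\Big\lfloor\frac{n}{40(\Delta+1)}\Big\rfloor,\qquad A=\{\text{independent sets of size }\ell\},\qquad B=\{\text{independent sets of size }\ell+2\}.$$
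This $\ell$ is small enough that a random member of $A$ usually avoids the neighborhoods of two given vertices. It is also large enough that the spread has a bound independent of $n$. The resulting kernel wins the game (4) against every reweighting at once.

**Lemma 3.2.** *The set $A$ is nonempty, $|B|\le1600(\Delta+1)^2|A|$, and $|k_{A,B}(z)-f_G(z)|\le2/39$ for every $z\in\mathbb F_2^n$.*

Both lemmas are proved in Appendix A. Since $2/39+1/20<1/9$, they have the following consequence.

**Corollary 3.3.** *The function $f_G$ has a one-way protocol with error at most $1/9$ and cost at most $2\log(\Delta+1)+19$.*

Our explicit graph $G_m$ is the disjoint union of all bipartite graphs with $m$ labeled vertices on each side. For each table $T\in\{0,1\}^{m\times m}$, it has vertices $(T,0,i)$ and $(T,1,j)$ for $i,j\in[m]$. These two vertices are adjacent exactly when $T_{ij}=0$. Thus $G_m$ has $2m2^{m^2}$ vertices and maximum degree $m$.

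To obtain separations at larger costs, we take $2^b$ copies and add an address $r\in\mathbb F_2^b$:
$$F_{m,b}\big(r,(z_t)_{t\in\mathbb F_2^b}\big)=f_{G_m}(z_r).$$
This is a total function on $b+2^{b+1}m2^{m^2}$ bits, and $F_{m,0}=f_{G_m}$.

> **Algorithm 2: One-way protocol for $F_{m,b}$**
>
> 1. *Input:* $(p,(x_t)_t)$ for Alice and $(q,(y_t)_t)$ for Bob.
> 2. *Parameters:* the sets $A,B$ fitted to $G_m$, and $\theta=1600(m+1)^2$.
> 3. Alice sends $p$ and, for every $t$, her Algorithm 1 message for $x_t$.
> 4. Bob sets $r=p+q$.
> 5. **Return** the output of Algorithm 1 on the $r$-th message and $y_r$.

## 4 Theory

### 4.1 Separating the Two Models

We begin with the main result.

**Theorem 4.1 (Main).** *For all integers $m\ge1$ and $b\ge0$,*
$$R^{\to}(F_{m,b})\le b+2^b\big(2\log(m+1)+19\big),\qquad R^{\parallel}(F_{m,b})\ge Q^{\parallel}(F_{m,b})\ge0.08\cdot2^b\,m .$$

The proof is in Appendix B. Two choices of $b$ refute the conjecture, one for each convention on the coins.

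**Corollary 4.2.** *There are explicit families of total XOR functions, on $n\to\infty$ bits, with the following properties respectively.*

1. $R^{\parallel}(f)\to\infty$ *and* $R^{\parallel}(f)=\Omega\big(2^{R^{\to}(f)/2}\big)$.
2. $R^{\to}_{\rm priv}(f)=O(\log n)$ *and* $R^{\parallel}(f)=\Omega\big(\log^{3/2}n/\log\log n\big)$.

By (1), the first gap is optimal up to a factor of 2 in the exponent. Keeping only a random sample of the tables gives an exponential gap on shorter inputs.

**Theorem 4.3 (Short inputs).** *For infinitely many $n$, there is a graph $G$ on $n$ vertices with $R^{\to}(f_G)=\Theta(\log\log n)$ and $R^{\parallel}(f_G)=\Theta(\log n)$.*

We prove this in Appendix C.

### 4.2 The Value of the Game

Finally, nothing is lost by searching among overlap kernels. For every XOR function, the one-way cost is logarithmic in $\theta^*$, and $O(\theta^*)$ Fourier features suffice.

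**Theorem 4.4 (Characterization).** *For every $f:\mathbb F_2^n\to\{0,1\}$,*
$$R^{\to}(f)\le\log\theta^*(f)+8\qquad\text{and}\qquad\log\theta^*(f)=O\big(R^{\to}(f)+1\big).$$
*Moreover, $f$ has a simultaneous protocol in which each player sends $\lceil80\,\theta^*(f)\rceil$ Fourier features.*

The proof uses standard arguments and appears in Appendix D. Lemma 3.2 gives $\theta^*(f_{G_m})=O(m^2)$. So, by Theorem 4.1, the polynomial dependence on $\theta^*$ cannot be avoided by any simultaneous protocol, linear or not.

## 5 Examples

Table 1 collects the separations at several scales. Its last row shows that an unbounded gap persists when the costs are polynomial in $n$.

| Function | Input length $n$ | One-way | Simultaneous |
|---|---|---|---|
| $F_{m,0}$ | $2m2^{m^2}$ | $\le2\log m+O(1)$ | $\Omega(m)$ |
| Theorem 4.3 | $2m2^m$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| $F_{m,b}$ with $2^b\approx m^2/\log m$ | $2^{\Theta(m^2)}$ | $O(\log n)$, private coins | $\Omega(\log^{3/2}n/\log\log n)$ |
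| $F_{m,m^2}$ | $\Theta(m4^{m^2})$ | $O(2^{m^2}\log m)$ | $\Omega(2^{m^2}m)$ |

*Table 1: Separations for total XOR functions.*

The first row shows where Bob's advantage lies. When $z=\{(T,0,i),(T,1,j)\}$, he learns $T_{ij}$ from a message far too short to identify $T$, or even one row of it. The table lookup happens implicitly when he tests whether the sets $y+c_j$ are independent. The referee does not have $y$ and cannot run these tests.

## 6 Conclusion

Fitting a translation-invariant kernel to a graph yields one-way protocols for XOR functions that simultaneous messages can match only at exponential cost. This refutes the conjecture of Montanaro and Osborne. We leave two questions open. The worst-case simultaneous cost at one-way cost $s$ lies between $\Omega(2^{s/2})$ and $O(2^s)$, and we do not know the correct exponent. We also do not know whether every XOR function satisfies $R^{\parallel}(f)\le\mathrm{poly}(R^{\to}(f),\log n)$.

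## Appendix A: Analysis of the Algorithms

### A.1 Proof of Lemma 3.1

The message takes $\lceil80\theta\rceil\le2^7\theta$ values, so it fits in $\log\theta+8$ bits.

The points $x+c_j$ are independent and uniform. Hence
$$\Pr[J=0]=(1-|A|/2^n)^L\le e^{-3}<1/20 .$$
Conditioned on $J\ne0$, the point $a=x+c_J$ is uniform in $A$, and $y+c_J=a+z$. Therefore
$$\Pr[J\in\Lambda]=\Pr[J\ne0]\cdot k_{A,B}(z)\in\big[\,k_{A,B}(z)-1/20,\ k_{A,B}(z)\,\big].$$

Bob returns 1 whenever $J\in\Lambda$. Otherwise, he returns 1 only if $h(j)=h(J)$ for some $j\in\Lambda\setminus\{J\}$. Since $L\le4\cdot2^n/|A|$, we have $\mathbb E|\Lambda|=L|B|/2^n\le4\theta$. The function $h$ is independent of $(J,\Lambda)$, so such a collision has probability at most $4\theta/(80\theta)=1/20$. $\square$

### A.2 Proof of Lemma 3.2

Write $D=\Delta+1\ge2$. The greedy algorithm finds an independent set of size at least $n/D\ge\ell$, so $A\ne\emptyset$.

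*The spread.* There are $(\ell+2)(\ell+1)|B|$ triples $(I,u,v)$ with $I\in B$ and distinct $u,v\in I$. The map $(I,u,v)\mapsto(I\setminus\{u,v\},u,v)$ sends them injectively into $A\times[n]^2$. Since $\ell+1>n/(40D)$,
$$\frac{|B|}{|A|}\le\frac{n^2}{(\ell+1)^2}\le1600D^2 .$$

*The marginals.* We claim that every vertex $v$ satisfies
$$\Pr_{a\in A}[v\in a]\le\frac{\ell}{n-\ell D}\le\frac1{39D}.\tag{5}$$
Consider pairs $(a,w)$ with $v\in a\in A$, where the vertex $w$ is neither in $a$ nor adjacent to a vertex of $a$. Each such $a$ has at least $n-\ell D$ choices of $w$. The set $a'=(a\setminus\{v\})\cup\{w\}$ belongs to $A$ and contains $w$, and $(a',w)$ determines $(a,w)$. So there are at most $\ell|A|$ pairs, which gives the first inequality. The second follows from $\ell D\le n/40$.

*The approximation.* We have $|a+z|=\ell+|z|-2|a\cap z|$. Hence $a+z\in B$ requires
$$|a\cap z|=\frac{|z|-2}{2}.\tag{6}$$
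There are four cases.

1. Suppose $|z|$ is zero or odd. Then (6) is impossible, so $k_{A,B}(z)=0=f_G(z)$.
2. Suppose $|z|\ge4$ is even, so that $f_G(z)=0$. Then (6) forces $|a\cap z|\ge|z|/4$, while (5) gives $\mathbb E|a\cap z|\le|z|/(39D)$. By Markov's inequality, $k_{A,B}(z)\le4/(39D)\le2/39$.
3. Suppose $z$ is an edge. Then (6) forces $a\cap z=\emptyset$, in which case $a+z$ contains that edge. So $k_{A,B}(z)=0=f_G(z)$.
4. Suppose $z=\{u,v\}$ is not an edge, so that $f_G(z)=1$. The vertices $u,v$ and their neighbors number at most $2D$. By (5), $a$ avoids all of them with probability at least $1-2/39$. In that event $a+z=a\cup\{u,v\}\in B$. $\square$

## Appendix B: Proof of the Main Theorem

We recall the statement.

**Theorem 4.1.** *For all integers $m\ge1$ and $b\ge0$,*
$$R^{\to}(F_{m,b})\le b+2^b\big(2\log(m+1)+19\big),\qquad R^{\parallel}(F_{m,b})\ge Q^{\parallel}(F_{m,b})\ge0.08\cdot2^b\,m .$$

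The lower bound uses the following standard encoding argument (Babai et al., 2003; Nayak, 1999).

**Lemma B.1.** *Suppose that for every $M\in\{0,1\}^{N\times N}$ there are inputs $x_1,\dots,x_N$ and $y_1,\dots,y_N$ with $f(x_i+y_j)=M_{ij}$ for all $i,j$. Then $Q^{\parallel}(f)\ge0.08N$.*

*Proof.* Take a simultaneous protocol of cost $S$ with public coins $\rho$. Draw $M$ uniformly and independently of $\rho$. Let $W$ consist of Alice's messages on $x_1,\dots,x_N$ and Bob's messages on $y_1,\dots,y_N$, prepared independently given $M$ and $\rho$. Then $W$ has $NS$ bits or qubits.

For any fixed $(i,j)$, running the referee on Alice's $i$-th message and Bob's $j$-th message recovers $M_{ij}$ with probability at least $2/3$. With $H_2$ denoting binary entropy,
$$NS\ \ge\ I(M;W\mid\rho)\ \ge\ \sum_{i,j}I(M_{ij};W\mid\rho)\ \ge\ N^2\big(1-H_2(1/3)\big)\ \ge\ 0.08N^2 .$$
The first inequality holds because $M$ is classical and $W$ has entropy at most $NS$. The second is the chain rule for the independent bits $M_{ij}$. The third follows from data processing and Fano's inequality, applied to each entry separately. All three are valid for von Neumann entropy. $\square$

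*Proof of Theorem 4.1.* By Corollary 3.3, Algorithm 2 has the stated cost. Bob uses only one of the $2^b$ messages, so its error is at most $1/9$.

For the lower bound, we verify the hypothesis of Lemma B.1 with $N=2^bm$. Index the rows of $M$ by $(p,i)$ and the columns by $(q,j)$, both ranging over $\mathbb F_2^b\times[m]$. Let $M^{p,q}\in\{0,1\}^{m\times m}$ be the block in position $(p,q)$. Define
$$x_{(p,i)}=\Big(p,\ \big(\{(M^{p,\,p+t},0,i)\}\big)_{t\in\mathbb F_2^b}\Big),\qquad y_{(q,j)}=\Big(q,\ \big(\{(M^{q+t,\,q},1,j)\}\big)_{t\in\mathbb F_2^b}\Big).$$
The sum of these inputs has address $r=p+q$. Since $p+r=q$ and $q+r=p$, its $r$-th part is
$$\{(M^{p,q},0,i),\ (M^{p,q},1,j)\}.$$
These two vertices of $G_m$ are non-adjacent exactly when $M^{p,q}_{ij}=1$. Hence $F_{m,b}(x_{(p,i)}+y_{(q,j)})=M^{p,q}_{ij}$, as required. $\square$

*Proof of Corollary 4.2.* For the first part, take $b=0$. Then $2^{R^{\to}/2}=O(m)$ and $R^{\parallel}\ge0.08m$.

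For the second part, choose $b$ with $2^b\le m^2/\log(m+1)<2^{b+1}$. Then $\log n=\Theta(m^2)$, and Algorithm 2 has cost $O(m^2)$ and error at most $1/9$. By Newman's theorem (Newman, 1991), a public-coin one-way protocol on $n$-bit inputs can be made private-coin with $\delta$ more error and $O(\log(n/\delta))$ more bits. Taking $\delta=2/9$ gives $R^{\to}_{\rm priv}=O(\log n)$. Meanwhile,
$$R^{\parallel}\ge\frac{0.04\,m^3}{\log(m+1)}=\Omega\Big(\frac{\log^{3/2}n}{\log\log n}\Big).\qquad\square$$

## Appendix C: Proof of Theorem 4.3

Let $m\ge100$, $S=\lfloor m/100\rfloor$ and $K=2^m$. A *referee* is a function $\psi:\{0,1\}^S\times\{0,1\}^S\to\{0,1\}$. Say that $\psi$ *fits* a table $T\in\{0,1\}^{m\times m}$ if there are messages $u_1,\dots,u_m,w_1,\dots,w_m\in\{0,1\}^S$ with $\psi(u_i,w_j)=T_{ij}$ for at least $0.6m^2$ pairs $(i,j)$.

*Choosing the tables.* Fix $\psi$ and draw $T$ uniformly. Hoeffding's inequality and a union bound over the messages give
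$$\Pr[\psi\text{ fits }T]\le2^{2mS}e^{-m^2/50}\le(2/e)^{m^2/50}\le2^{-12}.$$
Now draw $T^1,\dots,T^K$ independently. The probability that $\psi$ fits at least $K/6$ of them is at most $2^K\cdot2^{-12K/6}=2^{-K}$. There are $2^{4^S}<2^K$ referees. We can therefore fix the tables so that every referee fits fewer than $K/6$ of them.

Let $G$ have vertices $(t,0,i)$ and $(t,1,j)$ for $t\in[K]$ and $i,j\in[m]$, with these two adjacent exactly when $T^t_{ij}=0$. Then $G$ has maximum degree at most $m$, and $n=2m2^m$, so $m=\Theta(\log n)$.

*The simultaneous cost.* Suppose that $f_G$ has a simultaneous protocol of cost at most $S$. Pad each message to $S$ bits. Consider the $Km^2$ inputs $x=\{(t,0,i)\}$, $y=\{(t,1,j)\}$, on which the correct answer is $T^t_{ij}$. By averaging, we can fix all coins so that the protocol is correct on at least a $2/3$ fraction of them. Its referee fits fewer than $K/6$ tables, so this fraction is less than $\frac16+\frac56\cdot0.6=\frac23$. This is a contradiction, so $R^{\parallel}(f_G)>S=\Omega(\log n)$.

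Conversely, $f_G$ has at most $n^2$ inputs of value 1. The players can send the same $\lceil2\log n\rceil+2$ random parities of their inputs. The referee accepts if the resulting parities of $z$ agree with those of some input of value 1. The error is at most $1/4$, so $R^{\parallel}(f_G)=O(\log n)$.

*The one-way cost.* Corollary 3.3 gives $R^{\to}(f_G)=O(\log\log n)$, and (1) gives the matching lower bound. $\square$

## Appendix D: Proof of Theorem 4.4

Write $\theta=\theta^*(f)$.

*From the game to a one-way protocol.* Apply the min-max theorem to the finite game (4). It gives a distribution on pairs $(A,B)$ of spread at most $\theta$ such that $|\mathbb E\,k_{A,B}(z)-f(z)|\le1/4$ for all $z$. The players draw a pair publicly and run Algorithm 1. By Lemma 3.1, the cost is at most $\log\theta+8$ and the error is at most $1/4+1/20<1/3$.

*From a one-way protocol to the game.* By repetition, there is a protocol with error $1/8$ and cost $s=O(R^{\to}(f))$. Fix $\alpha$. Draw $z\sim\alpha$ and an independent uniform $x$, and set $y=x+z$. Fix the coins so that the protocol succeeds with probability at least $7/8$ on this distribution.

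For a message $w$, let $A_w$ be the set of inputs on which Alice sends $w$. Let $B_w$ be the set of inputs on which Bob then returns 1. Conditioned on $w$, the input $x$ is uniform in $A_w$ and independent of $z$. So the conditional success probability is
$$\frac12+\frac12\sum_z\alpha(z)\sigma(z)\big(2k_{A_w,B_w}(z)-1\big).$$
Messages with $|A_w|<2^{n-s-3}$ have total probability at most $1/8$. Hence some other message has conditional success probability at least $3/4$. Its pair $(A_w,B_w)$ has payoff at least $1/2$ against $\alpha$ and spread at most $2^{s+3}$. Since $\alpha$ was arbitrary, $\log\theta\le s+3$.

*From the game to Fourier features.* Fix $\alpha$, and take a pair of spread at most $\theta$ with payoff at least $1/2$. By (3), the dual measure of $2k_{A,B}-1$ has $\ell_1$ norm at most $2\sqrt\theta+1\le3\sqrt\theta$. Expanding the payoff in characters therefore gives a peak with $\sqrt{v_\alpha(\omega)}\ge1/(6\sqrt\theta)$. By (2), $\gamma(f)\ge1/(6\sqrt\theta)$.

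The kernels with $\|\lambda_k\|_1\le1$ form the convex hull of the signed characters. So there is a distribution on signs $\varepsilon$ and frequencies $\omega$ with
$$\sigma(z)\,\mathbb E[\varepsilon\chi_\omega(z)]\ge\frac1{6\sqrt\theta}\qquad\text{for all }z.$$
Publicly draw $t=\lceil80\theta\rceil$ samples $(\varepsilon_i,\omega_i)$. Alice sends the values $\chi_{\omega_i}(x)$, and Bob sends the values $\chi_{\omega_i}(y)$. The referee returns 1 if $\sum_i\varepsilon_i\chi_{\omega_i}(x)\chi_{\omega_i}(y)>0$. By Hoeffding's inequality, the error is at most $e^{-t/(72\theta)}\le e^{-10/9}<1/3$. $\square$
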